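# Epistemic Logics of Boolean Groups with Pooling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bílková and Sedlár treat distributed knowledge as an operation on intensional groups, which closes a group under intersections of its members' information. We ask what happens when this pooling operation is freely combined with Boolean operations on groups. The resulting logic has no recursive axiomatization: validity is $\Pi^1_1$-hard over all frames and $\Pi^0_1$-complete over finite frames. The same holds for equations between group terms. Both problems remain undecidable if only finite subgroups may pool. On the other hand, validity of equations without nested pooling is coNP-complete, and the logic without group complement is decidable.

## 1 Introduction

Epistemic logic usually keeps the description of a group apart from what the group can learn. One first selects some agents, say the employees who are not managers, and then applies a modality for their distributed knowledge. Yet we also describe groups by where their information could have come from. We speak of managers whose information is just that of some team of employees, or of teams whose information cannot be reproduced without a manager. Such descriptions apply Boolean operations to the *results* of pooling.

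Grove and Halpern [5] axiomatized "everyone knows" and "someone knows" for Boolean combinations of non-rigid names. Bílková, Christoff and Roy [2] axiomatized distributed knowledge for atomic names, and Yang [12] considers it for groups given by open formulas. Humml and Schröder [7] showed that common knowledge of rigid groups described in $\mathcal{ALC}$ is ExpTime-complete. These works treat collective knowledge as a modality.

Bílková and Sedlár [3] take a different step. They identify agents with relations and turn pooling into an operation $\alpha\mapsto\alpha^\cap$ on groups. Their framework covers Boolean groups [3, Example 2] and pooling with unions [3, Section 3.3], but they do not combine the two. They also mention equations between group terms and set them aside.

The closest undecidability result we know is due to Knudstorp [9]: every variety of Boolean algebras with an associative binary operator that contains the complex algebra of $(2^{\mathbb N},\cup)$ has an undecidable equational theory (see also [4]). This covers the modal logic of semilattices, which is nevertheless recursively enumerable. Pooling is a *unary* closure operator, and it does not define Knudstorp's binary operator (Remark 1). Our signature is rather that of McKinsey and Tarski [10], whose equational theory of topological closure is decidable.

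In this paper we ask whether the laws of Boolean groups with pooling can be axiomatized. After fixing the semantics (Section 2), we show that they cannot, over all frames or over finite ones (Section 3). The proof needs one occurrence of a modality, no propositional variables, and only agents given by equivalence relations. It also shows that the identities of families of subsets of $\mathbb N$, under Boolean operations and closure under intersections, form a $\Pi^1_1$-hard set. We then examine three restrictions, of which the first remains undecidable and the other two are decidable (Section 4).

## 2 Frame semantics for Boolean groups with pooling

**Definition 1 (Language).** Terms and formulas are built from group variables $\mathtt a$ and propositional variables $\mathtt p$:
$$\alpha::=\mathtt a\mid 0\mid\alpha+\alpha\mid\alpha\wedge\alpha\mid\overline\alpha\mid\alpha^\cap\qquad\quad\varphi::=\mathtt p\mid\top\mid\neg\varphi\mid\varphi\wedge\varphi\mid[\alpha]\varphi\mid\langle\alpha]\varphi .$$
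We write $\alpha\Rightarrow\beta$ for $\overline\alpha+\beta$. The *depth* of a term is the nesting depth of ${}^\cap$ in it.

**Definition 2 (Frame).** A *frame* is a triple $(W,R,\mathbf G)$. Here $R$ is a set of reflexive relations on $W\neq\emptyset$ ("agents") such that, for each $w$, the family $\{r(w)\mid r\in R\}$ is closed under intersections of non-empty subfamilies. Further, $\mathbf G$ is an algebra of functions $W\to 2^R$ ("groups") with the pointwise Boolean operations and
$$f^\cap(w)=\Big\{r\in R\ \Big|\ r(w)=\bigcap_{q\in Q}q(w)\text{ for some }\emptyset\ne Q\subseteq f(w)\Big\}.$$

These are the relational closure semilattice frames of [3], with meet and complement added.

**Definition 3 (Model).** A *model* interprets group variables in $\mathbf G$ and propositional variables in $2^W$. We write $\alpha(w)\subseteq R$ for the extension of $\alpha$ at $w$. The formula $[\alpha]\varphi$ holds at $w$ iff $\varphi$ holds throughout $r(w)$ for every $r\in\alpha(w)$. The formula $\langle\alpha]\varphi$ holds iff this is so for some $r\in\alpha(w)$.

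For a class $\mathsf K$ of frames, $Log(\mathsf K)$ is the set of formulas valid in $\mathsf K$. The set $GEq(\mathsf K)$ consists of the equations $\alpha\approx\beta$ such that $\alpha(w)=\beta(w)$ at all worlds of all models on $\mathsf K$.

Note that $\alpha\approx0$ is valid iff $\neg\langle\alpha]\top$ is.

**Example 1.** Let $\mathtt e$ denote the employees and $\mathtt m$ the managers. Then $\neg\langle\mathtt m\wedge\overline{\mathtt e^\cap}]\top$ says that each manager has exactly the pooled information of some team of employees. The formula $\langle\mathtt e^\cap\wedge\overline{(\mathtt e\wedge\overline{\mathtt m})^\cap}]\mathtt p$ says that $\mathtt p$ is distributed knowledge in a team whose information is not that of any team without managers.

### 2.1 Algebras of families of sets

**Definition 4 (Intersection system).** An *intersection system* is a family $\mathcal S$ of sets closed under intersections of non-empty subfamilies. Its algebra $\mathcal S^+$ is the Boolean algebra of all subfamilies of $\mathcal S$, expanded by $\mathcal X^\cap=\{\bigcap\mathcal Y\mid\emptyset\ne\mathcal Y\subseteq\mathcal X\}$. A term is *satisfiable in* $\mathcal S$ if its value in $\mathcal S^+$ is non-empty under some assignment.

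**Example 2.** Let $V$ be a set and $w\notin V$. For $X\subseteq V$, let $r_X$ be the equivalence relation on $V\cup\{w\}$ that has $X\cup\{w\}$ as one class and singletons as its other classes. These relations are closed under intersections. Together with the algebra of all groups, they form a frame $\mathfrak F_V$.

Call a term *guarded* if it is built from terms $(\mathtt a_1+\dots+\mathtt a_n)^\cap$ by Boolean operations and ${}^\cap$.

**Lemma 1.** *If $\alpha$ is satisfiable in $2^V$, then $\langle\alpha]\top$ is satisfiable in $\mathfrak F_V$. If $\alpha$ is guarded and $\langle\alpha]\top$ is satisfiable in some frame, then $\alpha$ is satisfiable in some intersection system.*

*Proof.* The map $X\mapsto r_X$ is a bijection onto the agents of $\mathfrak F_V$, and $r_X(w)=X\cup\{w\}$. Transfer the assignment along this map to constant groups. Evaluation at $w$ then agrees with evaluation in $(2^V)^+$.

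For the second claim, let $\langle\alpha]\top$ hold at $w$. Take $\mathcal S=\{r(w)\mid r\in R\}$ and assign $\{r(w)\mid r\in\mathtt a(w)\}$ to $\mathtt a$. By induction on guarded $\beta$, we have $r\in\beta(w)$ iff $r(w)$ belongs to the value of $\beta$. ∎

*Remark 1.* No term defines the operator $\mathcal X\circ\mathcal Y=\{X\cap Y\mid X\in\mathcal X,\ Y\in\mathcal Y\}$ of [9]. On a chain $X\subsetneq Y$ pooling is the identity, so every term acts as a Boolean term. But $X$ belongs to $\{X\}\circ\{Y\}$ and not to $\{X\}\circ\emptyset$.

## 3 Non-axiomatizability

We describe computations by universal sentences about well-orders, and then translate such sentences into group terms.

### 3.1 Counter machines and well-orders

**Definition 5 (Monotone model).** Consider a finite first-order vocabulary consisting of $<$, unary function symbols, and unary predicates including a predicate $O$. A model is *ordered* if $<$ is a strict linear order and $O$ is non-empty. An ordered model is *monotone* if

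- it is well-ordered, with a least element $0$ and a greatest element $\infty$, and $O=\{0\}$;
- every function preserves $\le$ and fixes $\infty$.

A *machine* has finitely many states, including distinct states $q_0$ and $q_{\mathsf{end}}$, and two counters over $\mathbb N$. Its transitions are triples $(q,op,q')$ with $q\ne q_{\mathsf{end}}$. The operation $op$ increments a counter, decrements a positive counter, or checks that a counter is zero. Runs start in $q_0$ with both counters zero. A run is *halting* if it ends in $q_{\mathsf{end}}$, and *recurring* if it visits $q_0$ infinitely often. We use three known facts.

- **(K1)** Existence of a halting run is $\Sigma^0_1$-hard [11].
- **(K2)** Existence of a recurring run is $\Sigma^1_1$-hard [1].
- **(K3)** Machines with a halting run are recursively inseparable from machines with neither a halting nor an infinite run. (Apply the simulation of [11] to Turing machines with two possible outputs.)

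**Lemma 2 (Machines).** *From a machine $M$ one can compute a universal sentence $\chi_M$ with the following properties.*

1. *If $M$ has a halting run, then $\chi_M$ has a finite monotone model. If $M$ has a recurring run, then $\chi_M$ has a countable monotone model.*
2. *If $\chi_M$ has an ordered model, then $M$ has a halting or an infinite run. If that model is well-ordered, then $M$ has a halting or a recurring run.*

The proof (Appendix A.1) uses the standard device of writing a counter as the difference of two non-decreasing quantities.

### 3.2 From well-orders to groups

Let $\chi$ be a universal sentence, and let $\Phi$ consist of its function symbols and the identity $\mathrm{id}$. A *literal* in $x_1,\dots,x_k$ is one of
$$P(x_i),\quad\neg P(x_i);\qquad\quad f(x_i)<x_j,\quad f(x_i)=x_j,\quad f(x_i)>x_j\qquad(f\in\Phi,\ i\ne j).$$
Literals thus come in *clusters* of two or three exclusive and exhaustive alternatives. By naming each occurrence of a term with its own variable, we may assume that $\chi=\forall x_1\dots x_k\,\psi$, where $k\ge4$ and $\psi$ is a Boolean combination of literals.

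A *diagram* is the set of literals true of a $k$-tuple that satisfies $\psi$ in some linearly ordered structure. That structure need not satisfy $\chi$. The diagrams can be computed, since it suffices to inspect structures with at most $k|\Phi|$ elements.

**Definition 6 (The term $\tau_\chi$).** Write $[k]=\{1,\dots,k\}$. We use the following group variables:

- $z$ and $m_1,\dots,m_k$;
- a variable for each literal $\ell$, also written $\ell$;
- a variable $g_e$ for each $e=(f,i,J)$ with $f\in\Phi$, $i\in[k]$ and $\emptyset\neq J\subseteq[k]\setminus\{i\}$.

Put $m_J=\sum_{j\in J}m_j$, $m=m_{[k]}$ and $g=\sum_e g_e$. Let $\theta$ be the meet of the following terms, with (T4) and (T5) taken for every $e=(f,i,J)$.

- **(T1)** $\overline{m^\cap}$.
- **(T2)** $\sum_\Delta\big(\bigwedge_{\ell\in\Delta}\ell^\cap\wedge\bigwedge_{\ell\notin\Delta}\overline{\ell^\cap}\big)$, where $\Delta$ ranges over diagrams.
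- **(T3)** $(\ell+m_j)^\cap\Rightarrow\ell^\cap$, whenever $x_j$ does not occur in $\ell$, and also when $\ell$ is $x_1<x_2$ and $j=1$.
- **(T4)** $\big((z+m_i+m_J)^\cap\wedge\bigwedge_{j\in J}O(x_j)^\cap\big)\Rightarrow(z+g_e+m_J)^\cap$.
- **(T5)** $(z+g_e)^\cap\Rightarrow\big((z+m_i+m_J)^\cap\wedge\bigwedge_{j\in J}(f(x_i)=x_j)^\cap\big)$.

Finally, let $\delta=(z+m+g)^\cap\wedge\overline\theta$ and
$$\tau_\chi=(z+m)^\cap\wedge\bigwedge_iO(x_i)^\cap\wedge\bigwedge_{i\ne j}(x_i=x_j)^\cap\wedge\overline{\delta^\cap}.$$

The term $\tau_\chi$ is guarded and has depth two.

**Lemma 3 (Interpretation).**

1. *If $\chi$ has a monotone model $L$, then $\tau_\chi$ is satisfiable in $2^V$ whenever $|V|\ge k|L|+1$.*
2. *If $\tau_\chi$ is satisfiable in some intersection system, then $\chi$ has an ordered model that is well-ordered.*

*Proof sketch.* For (1), agents encode tuples in $L^k$, and pooling takes coordinatewise minima. Each literal defines a relation closed under minima. Members of $m_i$ carry information about coordinate $i$ only.

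For (2), the conjunct $\overline{\delta^\cap}$ makes $\theta$ hold at all the pools we need. The groups $m_i$ supply $k$ copies of a domain, and (T2) and (T3) make $\psi$ hold across them. Terms (T4) and (T5) produce a function value, but possibly for an altered argument. Comparison with a spare coordinate shows that the alteration is harmless. Finally, the pool of an infinite descending sequence would satisfy both $x_1=x_2$ and $x_1<x_2$. The full proof is in Appendix A.2. ∎

Relations closed under minima are familiar, in dual form, from constraint satisfaction [8]. Linking coordinates by diagonals, with a spare dimension, is a standard idea from cylindric algebra [6].

**Theorem 1 (Non-axiomatizability).** *Let $\mathsf K$ be a class of frames.*

1. *If $\mathsf K$ contains $\mathfrak F_V$ for some infinite $V$, then $Log(\mathsf K)$ and $GEq(\mathsf K)$ are $\Pi^1_1$-hard.*
2. *If $\mathsf K$ contains $\mathfrak F_V$ for arbitrarily large finite $V$, then both sets are $\Pi^0_1$-hard. For the class of all finite frames, both are $\Pi^0_1$-complete.*

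*In either case neither set is recursively enumerable. The lower bounds hold already for formulas $\neg\langle\tau]\top$ and equations $\tau\approx0$ with $\tau$ of depth two.*

*Proof.* Write $\tau_M$ for $\tau_{\chi_M}$. Lemmas 1–3 give three implications.

- If $M$ has a recurring run, then $\langle\tau_M]\top$ is satisfiable in $\mathfrak F_V$ for every infinite $V$.
- If $M$ has a halting run, it is satisfiable in $\mathfrak F_V$ for all sufficiently large finite $V$.
- If it is satisfiable in any frame, then $M$ has a halting or a recurring run.

For (1), apply (K2) to machines with a fresh, unreachable state $q_{\mathsf{end}}$. For (2), apply (K1) to machines with a fresh initial state that is never re-entered. The upper bound holds because finite models can be enumerated and checked. ∎

Part (1) applies to the class of all frames and to the class of frames whose agents are equivalence relations. Comparing it with part (2) shows that the logic of all frames lacks the finite model property. The same argument without Lemma 1 gives a statement free of epistemic notions.

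**Corollary 1.** *The equational theory of the algebra $(2^{\mathbb N})^+$ is $\Pi^1_1$-hard.*

*Remark 2.* For formulas, even terms of depth one suffice. Write $\tau_\chi=\sigma\wedge\overline{\delta^\cap}$ and take a fresh variable $\mathtt b$. On every frame, $\langle\tau_\chi]\top$ is equisatisfiable with
$$\langle\sigma\wedge\overline{\mathtt b^\cap}]\top\wedge\neg\langle\delta\wedge\overline{\mathtt b}]\top .$$
In one direction interpret $\mathtt b$ as $\delta$. In the other use monotonicity of ${}^\cap$.

## 4 Special cases

We restrict in turn the size of pools, the nesting of pooling, and the Boolean signature.

### 4.1 Finite pooling and semilattices

Under the *finitary reading*, all intersections in Definitions 2 and 4 are taken over finite non-empty families. Intersection systems are then, up to isomorphism, arbitrary semilattices, and $\mathcal X^\cap$ is the subsemilattice generated by $\mathcal X$.

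**Theorem 2 (Finite pooling).** *Under the finitary reading, $Log(\mathsf K)$ and $GEq(\mathsf K)$ are undecidable whenever $\mathsf K$ contains $\mathfrak F_V$ for arbitrarily large finite $V$. The equational theory of power sets of semilattices, with Boolean operations and the generated-subsemilattice operator, is also undecidable.*

*Proof sketch.* Lemma 3(2) still yields an ordered model, though not necessarily a well-ordered one. This suffices for an application of (K3). See Appendix A.3. ∎

### 4.2 Unnested pooling and group equations

We return to the original reading. For equations, the depth in Theorem 1 is optimal.

**Theorem 3 (Depth one).** *Validity over all frames of equations between terms of depth at most one is coNP-complete.*

*Proof sketch.* At this depth pooling obeys only the laws that follow from its being extensive, monotone and $0$-preserving. See Appendix A.4. ∎

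### 4.3 Groups without complement

Now allow arbitrary formulas and arbitrary nesting of $0$, $+$, $\wedge$ and ${}^\cap$, but no group complement. This extends the closure semilattice signature of [3] by meets.

**Theorem 4 (Complement-free groups).** *Every satisfiable formula without group complement has a finite model whose size is bounded by a computable function of the formula. Validity of such formulas over all frames is decidable.*

*Proof sketch.* At each world we select a finite forest of agents that witness the relevant pooled terms. We represent it by sets so that only the intersections forced by the forest coincide. Finitely many such local structures are then assembled into a model. See Appendix A.5. ∎

## 5 Further work

We have no upper bound matching Theorem 1(1), so the exact degree of the logic of all frames remains open. Nor does Theorem 2 settle whether the logic of all frames is recursively enumerable under the finitary reading. A third question is whether consequence from finitely many group equations is decidable in the signature $\{0,+,{}^\cap\}$.

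## A Appendix

### A.1 Proof of Lemma 2 (Machines)

We use a predicate $P_q$ for each state $q$, and functions $s,p,h,u_1,d_1,u_2,d_2$. For an operation $op$ on counter $c$, the formula $op(x)$ is

- $u_c(sx)=s(u_cx)$ for an increment;
- $d_cx<u_cx\wedge d_c(sx)=s(d_cx)$ for a decrement;
- $d_cx=u_cx$ for a zero test.

In each case we add the conjunct $f(sx)=f(x)$ for every $f\in\{u_1,d_1,u_2,d_2\}$ that is not updated. Let $\chi_M$ be the universal closure of the conjunction of the following formulas.

- **(M1)** $O(x)\to x\le y\wedge P_{q_0}(x)\wedge\bigwedge_c(u_cx=d_cx=x)$.
- **(M2)** $x<y\to x<sx\le y$.
- **(M3)** $x<y<y'\to py<y\wedge s(py)=y$.
- **(M4)** $\neg(P_q(x)\wedge P_{q'}(x))$, for $q\ne q'$.
- **(M5)** $P_q(x)\to x<sx\wedge\bigvee_{(q,op,q')}(P_{q'}(sx)\wedge op(x))$, for $q\neq q_{\mathsf{end}}$.
- **(M6)** $P_q(x)\to x\le hx<s(hx)\wedge(P_{q_0}(hx)\vee P_{q_{\mathsf{end}}}(hx))$, for all $q$.

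(1) Given a halting or recurring run, let $L$ consist of its time points followed by $\infty$. Put $O=\{0\}$, let $P_q$ hold at the times when the state is $q$, and let all functions fix $\infty$. For a time point $t$:

- $s(t)$ is its successor in $L$, and $p(t)=\max(t-1,0)$;
- $u_c(t)$ and $d_c(t)$ count the increments and decrements of counter $c$ in the first $t$ steps;
- $h(t)$ is the first time $\ge t$ with state $q_0$ or $q_{\mathsf{end}}$.

These functions preserve $\le$, and (M1)–(M6) hold.

(2) By (M1), an ordered model has a least element $0$, which satisfies $P_{q_0}$. By (M2), $sx$ is the immediate successor of $x$ unless $x$ is greatest. Write $t$ for $s^t(0)$.

Induction using (M5) shows that, until $q_{\mathsf{end}}$ is reached, the elements $0<1<\dots<t$ carry the states of a run. Moreover $d_c(t)\le u_c(t)\le t$, and counter $c$ has value $u_c(t)-d_c(t)$ at time $t$. Thus there is a halting or an infinite run.

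Suppose that this run is infinite and the model is well-ordered. By (M3), an element in position $\omega$ can only be the greatest element. By (M6), $h(t)$ is not greatest, so it is a finite time $t'\ge t$. By (M4) and (M6), the state at $t'$ is $q_0$. Hence the run is recurring. ∎

### A.2 Proof of Lemma 3 (Interpretation)

We use the same symbol for a term and its value.

**Part (1).** We may assume that $V$ contains $L\times[k]$ and a further element $*$. For $\bar a\in L^k$ put
$$X_{\bar a}=\{(b,i)\mid b\le a_i\},\qquad X^*_{\bar a}=X_{\bar a}\cup\{*\}.$$
As $L$ is well-ordered, intersecting a non-empty family of these sets takes the coordinatewise minimum of their tuples. The result is starred iff all factors are. Assign:

- $z=\{X_{(\infty,\dots,\infty)}\}$;
- $\ell=\{X_{\bar a}\mid L\models\ell[\bar a]\}$;
- $m_i=\{X^*_{\bar a}\mid a_j=\infty\text{ for }j\ne i\}$;
- $g_{(f,i,J)}=\{X^*_{\bar a}\mid a_j=f(a_i)\text{ for }j\in J,\text{ and }a_j=\infty\text{ for }j\notin J\cup\{i\}\}$.

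Minima in $L$ are attained and commute with each $f\in\Phi$. Also, if $b_t<c_t$ for all $t$, then $\min_t b_t<\min_t c_t$, as one sees by choosing $t$ with $c_t$ least. Hence every variable denotes a family closed under intersections.

Every unstarred set $X_{\bar a}$ belongs to $\theta$:

- (T1) holds because all members of $m^\cap$ are starred.
- (T2) holds because $\bar a$ satisfies $\psi$ and $\ell^\cap=\ell$.
- For (T3), an unstarred member of $(\ell+m_j)^\cap$ comes from a member of $\ell$ by at most lowering coordinate $j$. In the listed cases this preserves $\ell$.
- The premise of (T4) says that $\bar a$ is $0$ on $J$ and $\infty$ outside $J\cup\{i\}$. To obtain $X_{\bar a}$, take the member of $g_e$ with $i$-th coordinate $a_i$. Intersect it with the member of $z$ and with the least members of the $m_j$, $j\in J$.
- For (T5), since $f(\infty)=\infty$, the tuple of any member of $(z+g_e)^\cap$ is that of a member of $g_e$. An unstarred set with such a tuple satisfies the conclusion.

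Every member of $(z+m+g)^\cap$ has the form $X_{\bar a}$ or $X^*_{\bar a}$. So all members of $\delta$, and hence of $\delta^\cap$, are starred. Therefore $X_{(0,\dots,0)}\in\tau_\chi$.

**Part (2).** Let $X\in\tau_\chi$ in $\mathcal S^+$. For a sum $\alpha$ of variables, let $I(\alpha)$ consist of the intersections of members of $\alpha$ that contain $X$. We include the empty intersection, taken to be $\bigcup\mathcal S$. Put $M_i=I(m_i)$ and $\mathcal A=I(m+g)$, and let $Z$ be the least member of $I(z)$. Note that whenever a superset of $X$ is written as an intersection, all its factors contain $X$.

*Step 1: the constraints hold below $Z$.* Since $X\in(z+m)^\cap$, we can write
$$X=Z\cap E_1\cap\dots\cap E_k\qquad\text{with }E_i\in M_i .$$
By (T1), $m\subseteq\delta$. Some member of $z$ contains $X$, since otherwise $X\in m^\cap\subseteq\delta^\cap$. So $Z\cap A\in(z+m+g)^\cap$ for every $A\in\mathcal A$.

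If $Z\cap A\notin\theta$, then $Z\cap A\in\delta$, and so $X=(Z\cap A)\cap E_1\cap\dots\cap E_k\in\delta^\cap$. This contradicts $X\in\tau_\chi$. Thus $Z\cap A\in\theta$ for all $A\in\mathcal A$.

*Step 2: four facts.* For $A,B\in\mathcal A$, write $A\equiv B$ if $Z\cap A=Z\cap B$, and put $D(A)=\{\ell\mid Z\cap A\in\ell^\cap\}$.

- **(F1)** $D(A)$ is a diagram. The relation $\equiv$ is a congruence for $\cap$, and $A\equiv B$ implies $D(A)=D(B)$.
- **(F2)** If $x_j$ does not occur in $\ell$ and $B\in M_j$, then $\ell\in D(A)$ iff $\ell\in D(A\cap B)$.
- **(F3)** $D(E_1\cap\dots\cap E_k)$ contains all literals $O(x_i)$ and $x_i=x_j$.
- **(F4)** Let $e=(f,i,J)$ and $A\in M_i$. There are $A'\in M_i$, $B_j\in M_j$ for $j\in J$, and $N\in I(m_J)$ such that $A\cap N\equiv A'\cap N$ and $D(A'\cap\bigcap_{j\in J}B_j)$ contains $f(x_i)=x_j$ for all $j\in J$.

(F1) follows from (T2) and the definitions, and (F3) from $X\in\tau_\chi$. The forward direction of (F2) follows from (T3). For the converse, apply the forward direction to the other literals in the cluster of $\ell$, recalling that a diagram contains exactly one literal from each cluster.

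For (F4), put $E_J=\bigcap_{j\in J}E_j$. By (F2) and (F3), $O(x_j)\in D(A\cap E_J)$ for all $j\in J$. So (T4) applies to $Z\cap A\cap E_J$ and gives
$$A\cap E_J\equiv G\cap N_0\qquad\text{for some }G\in I(g_e),\ N_0\in I(m_J).$$
Next, (T5) applies to $Z\cap G$. It gives $G\equiv A'\cap\bigcap_{j\in J}B_j$ for some $A'\in M_i$ and $B_j\in M_j$, together with the required literals. With $N=E_J\cap N_0\cap\bigcap_{j\in J}B_j$ we obtain $A\cap N\equiv G\cap N\equiv A'\cap N$.

*Step 3: function values.* Regard $M_1,\dots,M_k$ as disjoint sorts, so that a set lying in several of them is counted once for each. For $A\in M_i$ and $B\in M_j$ with $i\ne j$, write $f(A)\doteq B$ if $(f(x_i)=x_j)\in D(A\cap B)$. Evaluate the other binary literals likewise, and unary literals by $D(A)$. From (F1) and (F2) we get:

> **(★)** Elements of pairwise distinct sorts satisfy exactly the literals true of some tuple in a linearly ordered structure. If all $k$ sorts occur, that tuple satisfies $\psi$.

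In particular, $\doteq$ is symmetric. If $A\doteq B$, then $A$ and $B$ satisfy the same unary literals, and the same binary literals with any element of a third sort.

**Claim.** *Let $A\in M_i$ and $C\in M_l$ with $l\ne i$ and $A\doteq C$. Let $f\in\Phi$, and let $J\neq\emptyset$ be disjoint from $\{i,l\}$. Then there are $B_j\in M_j$ with $f(A)\doteq B_j$ for all $j\in J$.*

Take $A'$, $B_j$ and $N$ from (F4). By (F1), $D(A\cap C\cap N)=D(A'\cap C\cap N)$. The set $N$ is an intersection of elements of sorts in $J$, so by (F2) it does not affect the literal $x_i=x_l$. Hence $A'\doteq C$. By (F4) and (F2), $f(A')\doteq B_j$. Two applications of (★) give first $f(C)\doteq B_j$ and then $f(A)\doteq B_j$. This proves the Claim.

*Step 4: the model.* A *point* is a tuple $\bar A\in M_1\times\dots\times M_k$ with $A_i\doteq A_j$ for all $i\ne j$. By (F2) and (F3), $\bar E$ is a point.

Evaluate a unary literal at a point $\bar A$ by using any $A_i$. Evaluate a binary literal at points $\bar A,\bar B$ by using any $A_i,B_j$ with $i\ne j$. The choice does not matter. Indeed, by (★) either index can be replaced by a third one, and such replacements connect all ordered pairs of distinct indices.

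Given points $\bar A^1,\dots,\bar A^k$, not necessarily distinct, apply (★) to $A^1_1,\dots,A^k_k$. It follows that any $k$ points satisfy exactly the literals of some diagram. Consequently:

- $\doteq$, which is reflexive on points by definition, is an equivalence relation respected by all literals;
- $<$ is a strict linear order on the quotient $L$;
- each relation $f(\bar A)\doteq\bar B$ is a partial function on $L$.

These functions are total. Given $\bar A$, apply the Claim to $A_1\doteq A_2$, $f$ and $J=\{3,\dots,k\}$. This gives $B_3,\dots,B_k$ with $f(A_1)\doteq B_j$, and they are pairwise $\doteq$-related by (★). Apply the Claim again to $B_3\doteq B_4$, $\mathrm{id}$ and $J=\{1,2\}$. This gives $B_1,B_2$ with $B_3\doteq B_1$ and $B_3\doteq B_2$. By (★), $\bar B$ is a point, and $f(\bar A)\doteq\bar B$.

Thus $L$ is a linearly ordered structure, in which $O$ holds of $\bar E$. If $f(\bar A)\doteq\bar B$, then the diagram property shows that the literal $f(\bar A)<\bar C$ holds iff $\bar B<\bar C$, and likewise for $>$. So all literals have their intended meaning in $L$. Every $k$-tuple realizes a diagram, and therefore $L\models\chi$.

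*Step 5: well-foundedness.* Suppose that $\bar A^0>\bar A^1>\cdots$, and let $A=\bigcap_n(A^n_1\cap A^n_2)\in\mathcal A$. On the one hand,
$$Z\cap A=\bigcap_n(Z\cap A^n_1\cap A^n_2)\in(x_1=x_2)^\cap.$$
On the other hand,
$$Z\cap A=A^0_1\cap\bigcap_n(Z\cap A^{n+1}_1\cap A^n_2)\in((x_1<x_2)+m_1)^\cap .$$
By (T3), the diagram $D(A)$ contains both $x_1=x_2$ and $x_1<x_2$, which is impossible. ∎

### A.3 Proof of Theorem 2 (Finite pooling)

Lemma 1 holds under the finitary reading with the same proof. Lemma 3(1) holds for finite $V$, where the two readings agree. We show that finitary satisfiability of $\tau_\chi$ yields an ordered model of $\chi$.

Follow Part (2) of A.2, with $I(\alpha)$ now consisting of finite intersections. Write $X=Z_0\cap E_1\cap\dots\cap E_k$. As before, at least one member of $z$ is used in forming $Z_0$. Let $\mathcal Z=\{Z\in I(z)\mid Z\subseteq Z_0\}$. Step 1 applies to every $Z\in\mathcal Z$.

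The family $\mathcal Z$ is downward directed, so some ultrafilter on it contains $\{Z\mid Z\subseteq Z'\}$ for each $Z'\in\mathcal Z$. Let $A\equiv B$ mean that $Z\cap A=Z\cap B$ for some $Z\in\mathcal Z$, and hence for almost all $Z$. Let $D(A)$ be the value of $\{\ell\mid Z\cap A\in\ell^\cap\}$ for almost all $Z$.

Then (F1)–(F3) follow as before. For (F4), apply (T4) at one $Z$ where the value $D(A\cap E_J)$ is attained. This gives $Z\cap A\cap E_J=Z'\cap G\cap N_0$ with $Z'\in I(z)$, so $Z\cap Z'$ witnesses $A\cap E_J\equiv G\cap N_0$. Term (T5) applies to $Z\cap G$ for every $Z$, and the rest of the proof of (F4) is unchanged. Steps 3 and 4 use only (F1)–(F4), so they produce an ordered model.

Consequently, if $M$ has a halting run, then $\tau_M$ is satisfiable in $2^V$ for all large finite $V$. If $M$ has neither a halting nor an infinite run, then by Lemma 2 it is satisfiable in no finitary intersection system. By Lemma 1, a decision procedure for $Log(\mathsf K)$ or $GEq(\mathsf K)$ would contradict (K3). The last assertion follows in the same way, since every meet-semilattice is isomorphic to its family of principal down-sets. ∎

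### A.4 Proof of Theorem 3 (Depth one)

Hardness is inherited from Boolean equations. For the upper bound, take the symmetric difference $\tau$ of the two sides. It suffices to decide satisfiability of $\langle\tau]\top$ in NP.

The term $\tau$ is a Boolean combination of variables and of terms $\beta_1^\cap,\dots,\beta_n^\cap$ with each $\beta_i$ Boolean. Add two copies of $0$ to the list of the $\beta_i$. An agent at a world determines a truth assignment $v$ to the variables, the set $I$ of indices $i$ such that it belongs to $\beta_i^\cap$, and the set $J$ of the remaining indices. The following conditions hold:

1. $J$ contains the two added indices;
2. $v$ falsifies $\beta_j$ for all $j\in J$;
3. $\beta_i\wedge\overline{\beta_j}$ is propositionally satisfiable for all $i\in I$ and $j\in J$.

They follow, respectively, from $0^\cap=0$, extensivity and monotonicity.

Conversely, suppose that $v,I,J$ satisfy these conditions. Let $V=J\sqcup(I\times J)$ and $X_{ij}=(J\setminus\{j\})\cup\{(i,j)\}$. Give $X_{ij}$ a truth assignment satisfying $\beta_i\wedge\overline{\beta_j}$, and give all other subsets of $V$ the assignment $v$.

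Since $|J|\ge2$, we have $\emptyset=\bigcap_jX_{ij}\in\beta_i^\cap$ for $i\in I$. For $j\in J$, every member of $\beta_j$ is some $X_{ij'}$ with $j'\ne j$, and so contains $j$. Hence $\emptyset\notin\beta_j^\cap$. Thus the agent $r_\emptyset$ of $\mathfrak F_V$ realizes $v,I,J$ at $w$.

An NP algorithm therefore guesses $v,I,J$ and witnesses for condition 3. It checks the three conditions and that $v,I,J$ make $\tau$ true. ∎

### A.5 Proof of Theorem 4 (Complement-free groups)

Fix a model satisfying $\varphi$, and let $T$ be the set of subterms occurring in $\varphi$. The *colour* $c(v)$ of a world $v$ is the set of subformulas of $\varphi$ true at $v$. Let $C$ be the set of colours realized in the model. We first work at a fixed world $w$.

*Step 1: a finite forest.* A *pool class* is a non-empty set $\kappa=\beta_1^\cap(w)\cap\dots\cap\beta_n^\cap(w)$ with $n\ge1$ and all $\beta_i^\cap\in T$. It contains an agent $r_\kappa$ with $r_\kappa(w)=\bigcap_{r\in\kappa}r(w)$. For each $\kappa$ and each colour occurring in $r_\kappa(w)$, choose a world of that colour in $r_\kappa(w)$. Let $W_0$ be the finite set of chosen worlds.

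Each node $g$ of the forest carries a term $t(g)\in T$ and an agent $\hat g\in t(g)(w)$. There is a root for each subformula $\langle\alpha]\psi$ true at $w$ and each subformula $[\alpha]\psi$ false at $w$. It carries $\alpha$ and an agent witnessing that fact.

For each subterm $\beta^\cap$ of $t(g)$ with $\hat g\in\beta^\cap(w)$, give $g$ a *block* of at least two children. Each child $h$ in the block has $t(h)=\beta$ and $\hat h(w)\supseteq\hat g(w)$. Different nodes may carry the same agent. We require:

- **(B1)** every $v\in W_0\setminus\hat g(w)$ is missing from $\hat h(w)$ for some $h$ in the block;
- **(B2)** if $\gamma^\cap\in T$ and $\hat g\notin\gamma^\cap(w)$, then $\hat h\notin\gamma^\cap(w)$ for some $h$ in the block.

Both can be met, because $\hat g(w)$ is the intersection of the sets $r(w)\supseteq\hat g(w)$ with $r\in\beta(w)$. A block needs at most $|W_0|+|T|+2$ nodes, and terms become shorter along branches. So the size of the forest is computably bounded.

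*Step 2: representing the forest.* Call a set $F$ of nodes *closed* if, for every node $g$ and every block $B$ of $g$, we have $g\in F$ iff $B\subseteq F$.

For a set $A$ of nodes, let $A^\uparrow$ be the least superset of $A$ that contains a node whenever it includes one of that node's blocks. Let $\mathrm{cl}(A)$ consist of the nodes of $A^\uparrow$ and their descendants. This is the least closed superset of $A$. Indeed, if a block of $g$ lies in $\mathrm{cl}(A)$, then either it lies in $A^\uparrow$, or one of its nodes has a proper ancestor in $A^\uparrow$. In both cases $g\in\mathrm{cl}(A)$. As blocks have at least two nodes, $\mathrm{cl}(\{g\})$ consists of $g$ and its descendants.

Let $P$ be the set of pairs $(F,c)$ such that $F$ is closed and $c\in C$ occurs in $\hat g(w)$ for all $g\in F$. The colour of $(F,c)$ is $c$. Put $X_g=\{(F,c)\in P\mid g\in F\}$. Then:

- **(i)** $X_g=\bigcap_{h\in B}X_h$ for every block $B$ of $g$.
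- **(ii)** $X_g$ has the same colours as $\hat g(w)$. To see that each of them occurs, use $F=\mathrm{cl}(\{g\})$.
- **(iii)** For $A\neq\emptyset$, $\bigcap_{h\in A}X_h\subseteq X_g$ iff $g\in\mathrm{cl}(A)$. For the forward direction use $(\mathrm{cl}(A),c(w))$, which lies in $P$ by reflexivity.

For $Y=\bigcap_{h\in A}X_h$ with $A\ne\emptyset$, let $\mathrm{top}(Y)$ consist of the nodes of $\mathrm{cl}(A)$ that have no parent in $\mathrm{cl}(A)$. By (iii) this depends only on $Y$. Moreover,
$$\emptyset\ne\mathrm{top}(Y)\subseteq A^\uparrow,\qquad Y=\bigcap_{g\in\mathrm{top}(Y)}X_g,\qquad\mathrm{top}(X_g)=\{g\}.$$
Let $\|\alpha\|$ be the value of $\alpha$ in $(2^P)^+$ under the assignment $\|\mathtt a\|=\{X_g\mid\hat g\in\mathtt a(w)\}$. For complement-free $\alpha$, every member of $\|\alpha\|$ is an intersection of one or more sets $X_g$.

*Step 3: preservation.* Induction on $\alpha$, using (i), shows that $X_g\in\|\alpha\|$ whenever $\alpha$ is a subterm of $t(g)$ and $\hat g\in\alpha(w)$. In particular, $X_g\in\|t(g)\|$ for every root $g$.

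**Claim.** *If $\alpha\in T$ and $Y\in\|\alpha\|$, then either (a) $Y=X_g$ for some $g$ with $\hat g\in\alpha(w)$, or (b) some pool class $\kappa\subseteq\alpha(w)$ contains $\hat g$ for all $g\in\mathrm{top}(Y)$.*

Either alternative implies that $\hat g\in\alpha(w)$ for all $g\in\mathrm{top}(Y)$. We argue by induction on $\alpha$. The cases of variables, $0$ and sums are immediate.

For a meet, if (b) holds for both conjuncts, intersect the two pool classes. Otherwise $Y=X_g$ for some $g$. Then $\mathrm{top}(Y)=\{g\}$, so $\hat g$ belongs to both conjuncts and (a) holds.

For $\beta^\cap$, write $Y=\bigcap_sY_s$ with $Y_s\in\|\beta\|$, and let $A=\bigcup_s\mathrm{top}(Y_s)$. Then $Y=\bigcap_{h\in A}X_h$, and the agents carried by $A$ lie in $\beta(w)$. By (B2), those carried by $A^\uparrow$ lie in $\beta^\cap(w)$. So (b) holds with $\kappa=\beta^\cap(w)$. This proves the Claim.

Now let $Y\in\|\alpha\|$. There are $r,r'\in\alpha(w)$ such that
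$$\text{colours of }r(w)\ \subseteq\ \text{colours of }Y\ \subseteq\ \text{colours of }r'(w).$$
For $r'$, take $\hat g$ with $g\in\mathrm{top}(Y)$ and use (ii). In case (a) the same agent serves as $r$. In case (b) take $r=r_\kappa$. Each colour of $r_\kappa(w)$ is $c(v)$ for some $v\in W_0\cap r_\kappa(w)$. The set $F_v=\{g\mid v\in\hat g(w)\}$ is closed by (B1), and it includes $\mathrm{top}(Y)$. Hence $(F_v,c(v))\in Y$.

Combining these inclusions with (ii) and the choice of roots, we obtain:

> **(†)** A subformula $[\alpha]\psi$ (respectively $\langle\alpha]\psi$) belongs to $c(w)$ iff every (respectively some) $Y\in\|\alpha\|$ has only colours that contain $\psi$.

*Step 4: assembling a model.* For each $c\in C$, carry out Steps 1–3 at a world of colour $c$, obtaining $P_c$ and $\|\cdot\|_c$. Let $o_c\in P_c$ be the pair consisting of the set of all nodes and the colour $c$. It belongs to every $X_g$.

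Put $N=\max_c|P_c|$ and $W'=C\times\{1,\dots,N\}$, coloured by the first component. Take all reflexive relations on $W'$ as agents, with the algebra of all groups. Interpret propositional variables according to colours. For each $w'=(c,n)$, choose a colour-preserving injection $\iota_{w'}:P_c\to W'$ with $\iota_{w'}(o_c)=w'$, and put
$$\mathtt a(w')=\{r\mid r(w')=\iota_{w'}[Y]\text{ for some }Y\in\|\mathtt a\|_c\}.$$
By induction, this equation extends to all complement-free terms. A further induction, using (†), shows that a subformula of $\varphi$ holds at $(c,n)$ iff it belongs to $c$.

So $\varphi$ is satisfied in a model with $|C|\cdot N$ worlds, and this number is computably bounded in $\varphi$. Inspecting all models up to the bound decides satisfiability, and hence validity. ∎
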